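# Causal Non-Learnability under Almost Uniform Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that observes the direct effects of an action in random situations might hope to learn those effects, at least when they obey monotone laws. Michael [2011] argued that it cannot, provided that DNF formulas are hard to learn. His reduction, however, uses only an exponentially small fraction of the states.

We prove non-learnability when *every* state is sensed with probability within a factor $1\pm o(1)$ of uniform. The result rests on the subexponential hardness of Learning with Errors, applies to arbitrary learners and hypotheses, and holds for read-once monotone domains. Its running time, its distance from uniformity, and its restriction on active sensing are each close to the best possible.

## 1 Introduction

The main negative result on causal learnability is Theorem 1 of [Michael, 2011]. It states that, if DNF formulas are hard to learn, the direct effects of an action cannot even be weakly recognized. This is claimed for monotone laws, uniformly sensed models, and an agent that may set all fluents but one.

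We seek a result of this kind that meets two further requirements:

**(R1)** Sensing should be spread evenly over *all* states. The original reduction simulates negation by pairs of complementary fluents, and passive sensing never produces a state in which the two members of a pair agree.

**(R2)** Hardness should follow from a standard cryptographic assumption, and should hold against *every* efficient learner.

Recent work offers each of these separately. Vardi [2026] derives the hardness of DNF learning from Learning with Errors (LWE), under a distribution that is far from uniform. Foroughmand-Araabi and Goliaei [2026] treat monotone DNF formulas under the uniform distribution, for learners restricted to statistical queries.

We meet both requirements, with a relative error $\eta=2^{-(\log n)^a}$ in the probability of each state, where $n$ is the number of fluents. We do not prove a result for $\eta=0$. For our domains none exists, since they become easy to learn when sensing is exactly uniform. Their learnability is thus destroyed by a bias that is tiny on every state.

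## 2 A Framework for Monotone Causal Change

We use the framework of [Michael, 2011], restricted to monotone laws and direct effects. Logarithms are to base 2.

Let $\mathcal F$ be a list of $n$ ***fluents***. A ***state*** is a vector $\mathtt{st}\in\{0,1\}^n$. A ***monotone causal law*** has the form "$S$ `causes` $F$", with ***body*** $S\subseteq\mathcal F$, ***head*** $F\in\mathcal F$, and ***order*** $|S|$. A ***domain*** $c$ is a set of $|c|$ laws.

The ***successor*** of a state is obtained by making true the head of every law whose body is true in that state. All other fluents persist. Monotone laws never conflict, so every state starts exactly one model of $c$, and we identify models with their initial states.

## 3 Almost Uniform and Active Sensing of States

A call $\mathtt{sense}(c,t\mid\mathtt{fix})$, with $\mathtt{fix}\in\{0,1,*\}^n$, returns a state $\mathtt{st}_1$ that agrees with $\mathtt{fix}$, together with the state $\mathtt{st}_2$ reached $t$ steps later. We always take $t=1$. As in the original framework, the sensor has its own distribution for each value of $\mathtt{fix}$. Sensing is ***passive*** when $\mathtt{fix}=*^n$, and ***active*** otherwise.

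**Definition 1 (Almost Uniform Sensing)** *A sensor is **$\eta$-uniform** if passive sensing returns each state as $\mathtt{st}_1$ with probability between $(1-\eta)2^{-n}$ and $(1+\eta)2^{-n}$.*

A sensor has $u$ ***guards*** if $\mathtt{fix}$ may be chosen freely from $\{0,1,*\}^{n-u}\times\{*\}^u$. The guards are the last $u$ fluents, which the agent cannot set. A domain is ***read-once*** if every fluent other than a guard appears in at most one body.

The proof sketch of the original theorem does not give hardness in the sense of Definition 1. It represents each DNF variable by fluents $F_i^+$ and $F_i^-$ of opposite values, so passive sensing is confined to a $2^{-\Omega(n)}$ fraction of the states. Moreover, all its laws have the same head. Under uniform sensing that head is already true half of the time, and the successor is then known.

## 4 Predictive Guarantees and their Obstacle

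### 4.1 Recognizing and Generating Effects

After training with the sensor, a learner returns a possibly randomized hypothesis $h$. The hypothesis is tested on a fresh, passively sensed state $\mathtt{st}_1$.

In the ***generation*** task, $h$ must produce the successor of $\mathtt{st}_1$. In the ***recognition*** task, $h$ is shown either the successor or an arbitrarily chosen impostor, each with probability $1/2$, and must say which it is. Our impostors will always differ from the successor.

Learning is ***weak*** if, in polynomial time and with probability $2/3$, it achieves a success rate of $1/\mathrm{poly}(n,|c|)$ for generation, or $1/2+1/\mathrm{poly}(n,|c|)$ for recognition. A learner ***runs in time*** $T$ if training, and each evaluation of $h$, take at most $T$ steps.

### 4.2 Learning with Errors

We use the following quantitative form of the assumption of Regev [2009].

**Definition 2 ("LWE Hardness" with Exponent $\beta$)** *There exist a modulus $q$ with $\lambda\le q\le\mathrm{poly}(\lambda)$, and a distribution $\chi$ on the integers in $[-q/\lambda,q/\lambda]$, such that the following holds for all large $\lambda$ and all $M\le2^{\lambda^\beta}$. For uniform $A\in\mathbb Z_q^{M\times\lambda}$, $\alpha\in\mathbb Z_q^\lambda$, $v\in\mathbb Z_q^M$, and for $e\sim\chi^M$, no circuit of size $2^{\lambda^\beta}$ distinguishes $(A,A\alpha+e)$ from $(A,v)$ with advantage above $2^{-\lambda^\beta}$.*

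The usual candidate has $q=\lambda^2$, with $\chi$ a discrete Gaussian of width $\Theta(\sqrt\lambda)$ truncated at $\lambda$. It is conjectured to satisfy the definition for every $\beta<1$. We need only one exponent $\beta>1/2$.

Assumptions with subexponentially many samples and subexponentially small advantage are also used in [Diakonikolas *et al.*, 2022; Gupte *et al.*, 2022]. Vardi [2026] needs the same range of exponents, in a version with few samples and constant advantage.

## 5 Non-Learnability when Sensing is Almost Uniform

### Read-Once Monotone Domains Resist Weak Learning

**Theorem 1 (Non-Learnability under Almost Uniform Sensing)** *Assume "LWE Hardness" with exponent $\beta\in(1/2,1)$. Fix constants $0<a<1<b$ with $b<\beta(2-a)$, and put*
$$\eta=2^{-(\log n)^a},\qquad T=2^{(\log n)^b}.$$
*For every $u=u(n)$ with $1\le u\le n/2$, there exist a class $\mathcal C$ of read-once monotone domains with $|c|\le n$, and an $\eta$-uniform sensor with $t=1$ and $u$ guards for each of them, with the following property.*

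*For every learner running in time $T$, with any hypothesis class, and for all large $n$, there is a target $c\in\mathcal C$ on which, with probability at least $1-1/T$, the success rate is at most*
$$\tfrac12+2^{-u}+\tfrac1T\ \text{ for recognition},\qquad 2^{-u}+\tfrac1T\ \text{ for generation}.$$
*If passive sensing instead makes the guards false, and is $\eta$-uniform on the other fluents, both terms $2^{-u}$ can be dropped.*

Suitable $a$ and $b$ exist for every $\beta>1/2$. Any $u=\omega(\log n)$ then excludes weak learning. The last sentence of the theorem excludes it with a single guard, as in the original statement.

Compared with what the original reduction establishes, the theorem *(i)* spreads sensing over all states, *(ii)* assumes nothing about learning formulas, *(iii)* needs only read-once domains, and *(iv)* gives quasi-polynomial bounds on both time and advantage.

The proof occupies the rest of this section. We take $n$ large, and put
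$$\ell=\lceil4(\log n)^a\rceil,\qquad p=2^{-\ell},\qquad k=\Big\lfloor\frac{\log n}{10\ell}\Big\rfloor,\qquad m=\lceil n^{1/10}\rceil .$$
Then $p\le\eta^4$ and $p^{-k}\le n^{1/10}$, and $1/p$ exceeds every fixed power of $\log n$.

A quantity is ***negligible*** if it is $T^{-\omega(1)}$. Two distributions are ***indistinguishable*** if circuits of size $T^{O(1)}$ have negligible advantage between them. This relation survives hybrid arguments with $T^{O(1)}$ steps.

Throughout, $N$ denotes a number of samples bounded by $T^{O(1)}$. All sampling in our reductions can be done by circuits of size $\mathrm{poly}(n)$ with statistical error $2^{-n}$, which we ignore.

### Forbidding a Conjunction without Revealing It

For $0<\gamma\le p$, let $P^\gamma$ be the distribution of an array $z\in\{0,1\}^{k\times m}$ whose entries are independently $1$ with probability $\gamma$. A ***key*** $s\in[m]^k$ selects the entry $z_{i,s_i}$ in each row $i$. Let $V_s^\gamma$ be the distribution whose density relative to $P^\gamma$ is
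$$d_s^\gamma(z)=1-\prod_{i=1}^k\frac{z_{i,s_i}-\gamma}{1-\gamma}.\tag{1}$$
Each factor of the product has mean zero and absolute value at most one, so this is indeed a density.

Under $V_s^\gamma$, the selected entries are *never* all equal to $1$. Yet if any one selected entry is deleted, the rest of the array has exactly the distribution it has under $P^\gamma$.

**Lemma 1 (A Forbidden Conjunction is Invisible)** *Let $s$ be a uniformly random key. Then $N$ independent samples of $V_s^\gamma$, all with the same $s$, are indistinguishable from $N$ independent samples of $P^\gamma$.*

**Proof:** Choose $b'$ with $b/\beta<b'<2-a$, and use LWE in dimension $\lambda=\lfloor(\log n)^{b'}\rfloor$. Then
$$2^{\lambda^\beta}=T^{\omega(1)},\qquad k=o(\lambda),\qquad \gamma q\le1 .$$
Also, $q^\lambda/m^k$ is negligible, since $k\log m=\Theta((\log n)^{2-a})$.

Let $w_1=\lfloor q/2\rfloor$, and $w_i=0$ for $i>1$. To *round* an array $v\in\mathbb Z_q^{k\times m}$, set $z_{ij}=1$ with probability $\gamma q$ if $v_{ij}=w_i$, and set $z_{ij}=0$ otherwise, independently for each entry. Rounding a uniform array gives $P^\gamma$.

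For a matrix $A$ with rows $A_{ij}\in\mathbb Z_q^\lambda$, indexed by $[k]\times[m]$, let $Q_A$ be the distribution obtained by rounding $A\alpha+e$ for fresh $\alpha$ and $e$. Draw $s$ uniformly, and draw $A$ uniformly subject to
$$\sum_{i=1}^kA_{i,s_i}=0.\tag{2}$$
We compare $Q_A$ with each of the two distributions in the lemma.

*Step 1: $Q_A$ forbids the conjunction.* By (2), the selected entries of $A\alpha+e$ sum to $\sum_ie_{i,s_i}$. This integer has absolute value at most $kq/\lambda<\lfloor q/2\rfloor$. If all selected entries rounded to $1$, their sum would instead be $\lfloor q/2\rfloor$ modulo $q$, which is impossible.

*Step 2: $Q_A$ is indistinguishable from $V_s^\gamma$, even given $(s,A)$.* Both distributions can be sampled from $(s,A)$. By a hybrid argument it suffices to consider one sample $z$ and a deterministic test $\psi(s,A,z)\in\{0,1\}$.

Write $y_i=z_{i,s_i}$, and let $z^\circ$ consist of the other entries. Expanding $\psi$ as a multilinear polynomial in $y$ gives
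$$\psi(s,A,z)=\sum_{I\subseteq[k]}c_I(s,A,z^\circ)\prod_{i\in I}y_i .$$
Each $c_I$ has absolute value at most $2^k\le n$, and is computable with $2^k$ evaluations of $\psi$.

The summand for $I=[k]$ vanishes under both distributions. For any other $I$, choose $i\notin I$, so that the summand does not involve $y_i$. Its expectation under $V_s^\gamma$ then equals its expectation under $P^\gamma$.

To find its expectation under $Q_A$, note that, given $s$, the $km-1$ rows other than $A_{i,s_i}$ are independent and uniform. They also determine $A_{i,s_i}$ through (2). The summand can therefore be computed from an LWE challenge with $km-1$ rows. Hence its expectation under $Q_A$ is negligibly far from that under $P^\gamma$. Summing over the at most $n$ sets $I$ completes this step.

*Step 3: without $s$, $Q_A$ is indistinguishable from $P^\gamma$.* One can draw $A$ by taking a uniform matrix $A'$, computing $\sigma=\sum_iA'_{i,s_i}$, and subtracting $\sigma$ from each row $A'_{1j}$. This operation is a linear projection onto the solutions of (2), so it gives the required distribution.

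Two distinct keys give the same $\sigma$ with probability $q^{-\lambda}$ over $A'$. By the Leftover Hash Lemma [Håstad *et al.*, 1999], the pair $(A',\sigma)$ is within statistical distance $\sqrt{q^\lambda/m^k}$ of uniform. The marginal distribution of $A$ is therefore negligibly far from uniform.

For uniform $A$, the assumption lets us replace the $N$ vectors $A\alpha+e$ by uniform vectors, one at a time. Their roundings are then independent samples of $P^\gamma$. □

### Domains with Two Levels of Keys

Lemma 1 can prevent a hidden law from firing. We also need to force *some* hidden law to fire. We do this with the same lemma, by forbidding several hidden groups of laws from all failing together.

Let $K$ be the least integer with $(1-p^k)^K\le p$, and put
$$\bar p=(1-p^k)^K,\qquad \delta=\bar p^{\,k},\qquad B=\lceil(\log n)^3/\delta\rceil .$$
Then $K\le\ell p^{-k}$, $\;p/2\le\bar p\le p$, and $\delta\ge n^{-1/5}$. We arrange the fluents in disjoint blocks as follows. The stated probabilities are for a uniform state.

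- A ***cell*** consists of $\ell$ fluents. It is *on* if they are all true, which has probability $p$.
- A ***table*** is a $k\times m$ array of cells, with its own key. It *fires* if its $k$ selected cells are on, which has probability $p^k$.
- A ***group*** consists of $K$ tables. It is *silent* if none of them fires, which has probability $\bar p$.
- A ***unit*** is a $k\times m$ array of groups, with its own key. It is *silent* if its $k$ selected groups are silent, which has probability $\delta$.

There are $B$ units, whose fluents we call ***inputs***. Each unit also has one ***output*** fluent. This uses $B(k^2m^2K\ell+1)\le n^{1/2+o(1)}$ fluents, leaving room for the $u$ guards. Any remaining fluents are idle.

All keys are chosen independently and uniformly. The domain $c$ has two kinds of laws:

1. For each table in a selected group of a unit, the $k\ell$ fluents in its selected cells cause the output of that unit.
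2. For each output, the set of all guards causes that output.

This domain is monotone and read-once, and has $B(kK+1)\le n$ laws. Unless all guards are true, a false output becomes true exactly when its unit is not silent. The class $\mathcal C$ comprises all domains obtained in this way.

We next define two distributions on the inputs of a unit with key $r$.

- In $D^-$, for each table in a selected group, draw the pattern of cells that are on from $V_s^p$, where $s$ is the key of that table. Choose the fluents uniformly subject to these independent patterns.
- In $D^+$, draw the pattern of silent groups from $V_r^{\bar p}$. Choose the fluents uniformly subject to this pattern.

The unit is always silent under $D^-$, and never silent under $D^+$. Under both, the unselected groups are uniform and independent of everything else. In particular, neither distribution depends on the keys of tables in unselected groups.

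Let $D$ be the distribution on all inputs that draws each unit independently from $\delta D^-+(1-\delta)D^+$.

**Lemma 2 (Silence is Unpredictable)** *For random keys, $N$ independent samples of $D$, each accompanied by its set of silent units, are indistinguishable from $N$ samples in which the inputs are uniform and each unit is declared silent independently with probability $\delta$.*

**Proof:** We transform one unit at a time, with the reduction sampling the other units itself. In each sample, first toss the coin of bias $\delta$ that declares the unit silent. We keep these coins, and change the distribution of the inputs in three stages.

*Stage 1.* In the samples declared silent, make the tables of the *unselected* groups follow their distributions $V_s^p$ as well. The key of such a table is used nowhere else. Lemma 1 therefore justifies this change, one table at a time.

After this stage, the samples declared silent treat all groups alike, and do not depend on $r$.

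*Stage 2.* In the other samples, replace $V_r^{\bar p}$ by $P^{\bar p}$. This is now the only use of $r$, so Lemma 1 applies. The reduction chooses all table keys itself. Given a pattern of silent groups, it fills in each group by rejection sampling, which is efficient since $\bar p\ge1/n$.

Under uniform inputs, the groups are silent independently with probability $\bar p$. After this stage, the samples not declared silent are therefore uniform, and depend on no key.

*Stage 3.* Each table key $s$ is now used only to draw from $V_s^p$ in the samples declared silent. Replace these distributions by $P^p$, one table at a time, again by Lemma 1.

All inputs are now uniform and independent of the coins. Over all units, Lemma 1 was used at most $3n$ times. □

### Sensing is Almost Uniform on Every State

**Lemma 3 (Closeness to Uniform)** *For every choice of keys, $D$ is negligibly far in statistical distance from a distribution $\tilde D$ whose density relative to uniform lies everywhere in $[1-\eta/3,\,1+\eta/3]$.*

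**Proof:** For $\gamma\in\{p,\bar p\}$, consider $W=(1-\gamma^k)\,d_s^\gamma(z)$, where $z$ is drawn from $P^\gamma$ conditioned on its selected entries not all being $1$. Since $d_s^\gamma$ vanishes on the excluded event, $\mathbb E W=1$.

Put $\theta=\gamma/(1-\gamma)$. If $j\ge1$ selected entries are $0$, then $W=(1-\gamma^k)(1-(-\theta)^j)$. Thus $|W-1|\le3p$, and
$$\operatorname{Var}W\le\sum_{j=1}^k\binom kj\gamma^{k-j}(1-\gamma)^j\theta^{2j}=\gamma^k\big((1+\theta)^k-1\big)\le4k\gamma^{k+1}.\tag{3}$$

Let $\rho$ be the density of $D$ relative to uniform. It is a product over the units. A unit that is not silent contributes $(1-\delta)d_r^{\bar p}$, which is one factor of the form $W$. A silent unit contributes $\delta$ times the product of the densities $d_s^p$ of the $kK$ tables in its selected groups. Since $\delta=(1-p^k)^{kK}$, this is a product of $kK$ factors of the form $W$.

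The set of silent units has the same distribution under $D$ as under uniform inputs. By the Chernoff bound, its size exceeds $2B\delta$ with probability at most $e^{-B\delta/3}$. This is negligible, since $b<2$.

Condition on a set of at most $2B\delta$ silent units. The relative density of the two conditional distributions is still $\rho$. Under the conditional uniform distribution, the factors $W$ are independent and distributed as above. By (3) and $Kp^k\le\ell$, their variances sum to at most
$$4kpB\delta+8k^2\ell pB\delta\le p(\log n)^{O(1)} .$$

Let $\xi=p^{-1/2}$. For $1\le|\nu|\le2\xi$, Taylor's theorem and $|W-1|\le3p$ give $\mathbb E W^\nu\le1+O(\nu^2\operatorname{Var}W)$. By independence,
$$\mathbb E\rho^\nu\le\exp\big((\log n)^{O(1)}\big).$$

Call an assignment to the inputs *bad* if $|\ln\rho|>p^{1/3}$. Apply Markov's inequality to $\rho^{\pm\xi}$. The required moments are those with $\nu=\pm\xi$ under the uniform distribution, and those with $\nu=1\pm\xi$ under $D$. In either case, the conditional probability of a bad assignment is at most
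$$2\exp\big((\log n)^{O(1)}-p^{-1/6}\big),$$
which is negligible.

Replace $\rho$ by $1$ on all bad assignments, and normalize to obtain $\tilde D$. This moves a negligible amount of probability. The new density differs from $1$ by at most $2p^{1/3}\le2\eta^{4/3}$ plus a negligible term, and hence by at most $\eta/3$. □

### From Indistinguishability to Non-Learnability

**Proof of Theorem 1:** Passive sensing draws the inputs from $\tilde D$, and all other fluents independently and uniformly. By Lemma 3, it is $\eta$-uniform.

For active sensing we follow [Michael, 2011]. The sensor respects $\mathtt{fix}$, makes all guards true, and fills in the remaining fluents uniformly. The successor is then the same state with all outputs true. Active sensing can thus be simulated without knowing any key.

Given a state, define a ***blind successor*** as follows. If all guards are true, make all outputs true. Otherwise, make each false output true independently with probability $1-\delta$. All other fluents persist.

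By Lemmas 2 and 3, for random keys, $N$ passively sensed pairs are indistinguishable from $N$ *ideal* pairs, each consisting of a uniform state and a blind successor.

Say that a recognizing hypothesis *accepts* a pair if it declares the second state to be the successor. Say that a generating hypothesis accepts a pair if it produces the second state from the first. Let $\mathrm{gap}(h)$ be the probability that $h$ accepts a fresh pair, minus the probability that it accepts after the second state is replaced by a fresh blind successor.

Consider the following distinguisher on $N=\lceil T^4\rceil$ pairs. It trains the learner on at most $T$ of them. It estimates $\mathrm{gap}(h)$ from the rest, and reports whether the estimate exceeds $1/(4T)$. By Hoeffding's inequality, the estimation error is below $1/(4T)$ except with negligible probability.

On ideal pairs, every hypothesis has gap zero. Indistinguishability therefore implies that, on sensed pairs,
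$$\mathrm{gap}(h)\le\frac1{2T}\tag{4}$$
except with negligible probability over the keys and the training. Fix keys for which (4) holds with probability at least $1-1/T$.

Suppose a state has $j$ false outputs, and not all its guards are true. Any particular blind successor then has probability at most $(1-\delta)^j$. Outputs and guards are sensed uniformly. Hence any rule that chooses a state from $\mathtt{st}_1$ matches an independent blind successor with probability at most
$$\kappa=2^{-u}+(1-\delta/2)^B\le2^{-u}+\frac1{2T}.\tag{5}$$

For generation, the success rate is the probability of accepting a sensed pair. By (4) and (5), it is at most $\mathrm{gap}(h)+\kappa\le2^{-u}+1/T$.

For recognition, let the impostor be a blind successor, with one output flipped if it happens to equal the true successor. By (5), this correction is made with probability at most $\kappa$. The success rate is therefore at most $\frac12+\frac12(\mathrm{gap}(h)+\kappa)$, as required.

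If passive sensing makes the guards false, make them false in the ideal pairs too. The argument is unchanged, except that the term $2^{-u}$ disappears from (5). □

The sensor can also be made exactly uniform on a set that contains almost all states.

**Corollary 2 (Uniform Sensing of Almost All States)** *The bounds of Theorem 1 hold, with $2^{1-u}$ in place of $2^{-u}$, for some target and some sensor whose passive distribution is uniform on a set of at least $(1-\eta)2^n$ states.*

**Proof:** Let $\tilde\rho$ be the density of the passive distribution above. Form a set by including each state independently with probability $\tilde\rho(\mathtt{st})/(1+\eta/3)$. By Hoeffding's inequality, the set has the required size except with negligible probability.

Draw $N$ members of this set by rejection from uniform proposals. Except with negligible probability, this takes at most $nN$ proposals, none of them repeated. Until a proposal is repeated, the process is identical to rejection sampling from $\tilde\rho$. The distinguisher's input thus changes only negligibly, and (4) holds for some choice of keys and of a set of the required size.

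Every state has probability at most $2^{-n}/(1-\eta)$, so both terms of $\kappa$ at most double. The second term remains negligible. □

The consequence for ordinary PAC learning is of independent interest.

**Corollary 3 (Read-Once Monotone DNF Formulas)** *Under the assumption and notation of Theorem 1, read-once monotone DNF formulas cannot be PAC learned in polynomial time under $\eta$-uniform distributions, by any efficiently evaluable hypotheses.*

**Proof:** Take $u=\lfloor n/2\rfloor$. The next value of each output is the disjunction of that output with the bodies of its laws, which is a read-once monotone DNF formula. Learning each such formula with error $1/(2n)$ and confidence $1-1/(3n)$ would give, with probability $2/3$, a generation rate of at least $1/2$. This contradicts Theorem 1. □

## 6 Learnability beyond the Hard Range

If "LWE Hardness" holds for every $\beta<1$, then Theorem 1 allows $b$ to approach $2$ by taking $a$ small. It also allows $a$ to approach $1$ by taking $b$ close to $1$. Known algorithms show that neither limit can be passed.

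### More Time, or Less Bias

For the running time, use the elimination method of Verbeurgt [1990]. Suppose $|c|\le n$ and $\eta\le1$, and let $d=\lceil\log(4n/\varepsilon)\rceil$. Laws of order above $d$ fire with total probability at most $2n2^{-d}\le\varepsilon/2$.

Keep all monotone laws of order at most $d$ that are not refuted by $n^{O(d)}$ sensed pairs. With high probability, the incorrect laws that survive cause errors with total probability at most $\varepsilon/2$. A generation rate of $1-\varepsilon$ is therefore attainable in time $n^{O(\log(n/\varepsilon))}$.

For the bias, recall that read-once monotone DNF formulas are PAC learnable in polynomial time under the uniform distribution [Kearns *et al.*, 1994; Schapire, 1994]. Applying this to each output, a generation rate of $0.9$ is attainable on our class from $n^C$ uniformly sensed pairs, for some constant $C$. If $\eta\le n^{-C-1}$, the distribution of these pairs changes by at most $1/n$, and the class remains learnable.

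### Fewer Guards

The term $2^{-u}$ in the generation bound is also necessary. We adapt the DNF learning method of Kalai *et al.* [2009] and Feldman [2012].

**Theorem 4 (Active Learning with Few Guards)** *Consider any monotone domain with at most $L$ laws, and any $\eta$-uniform sensor with $t=1$ and $u$ guards. Given $L$ and $\varepsilon$, a learner can achieve a generation rate of $(1-\eta)(2^{-u}-\varepsilon)$ with probability $2/3$, in time $\mathrm{poly}(n,L,1/\varepsilon)$.*

**Proof:** For each assignment to the non-guard fluents, imagine the sensor's first answer as drawn in advance. The initial states of these answers form a set $E$ of density $2^{-u}$. By caching answers, the learner can test membership in $E$, and obtain the successor of any member. Expectations below are over uniform states.

We use the algorithm of Kushilevitz and Mansour [1993]. Given queries to a function with values in $[-1,1]$, it returns a sparse list approximating all Fourier coefficients within $\tau/4$. Its time is polynomial in $n$, $1/\tau$, and the logarithm of the inverse failure probability.

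The next value $f$ of a fluent is a DNF formula with at most $L+1$ terms. Start with $g=0$, and apply the algorithm to $1_E(f-g)$. If the estimate for a parity $\chi_S$ has magnitude at least $3\tau/4$, add $\pm(\tau/2)\chi_S$ to $g$ with the sign of that estimate. Then clip $g$ to $[0,1]$, and repeat.

Each update decreases $\mathbb E[1_E(f-g)^2]$ by at least $\tau^2/4$. After at most $4/\tau^2$ updates, all Fourier coefficients of $1_E(f-g)$ therefore have magnitude at most $\tau$.

Each term $J$ of $f$ has Fourier coefficients of total magnitude $1$, and satisfies $J(1-g)=J(f-g)$. Hence
$$\mathbb E[1_Ef(1-g)]\le\sum_J\mathbb E[1_EJ(f-g)]\le(L+1)\tau .$$
Since $|f-g|=2f(1-g)-(f-g)$, we obtain $\mathbb E[1_E|f-g|]\le(2L+3)\tau$.

Round $g$ to a Boolean value, and do this for every fluent with $\tau=\varepsilon/(2n(2L+3))$. The predicted successor is correct on a subset of $E$ of density at least $2^{-u}-\varepsilon$. The claim follows from $\eta$-uniformity. □

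Under "LWE Hardness", Theorems 1 and 4 give a threshold for almost uniform sensing. Weak generation of monotone domains is possible with $O(\log n)$ guards, and impossible with $\omega(\log n)$ guards.

## 7 Conclusions

We have shown that the direct effects of read-once monotone laws can be hard even to recognize weakly, although every state is sensed with almost the same probability. Related work diverges from ours on one of our two requirements.

The reductions from general to monotone and read-once formulas of Kearns *et al.* [1994] concentrate the distribution on a small set of assignments. The hardness results for DNF formulas of Daniely and Shalev-Shwartz [2016], Daniely and Vardi [2021], and Vardi [2026] also use distributions far from uniform. None of these meets Requirement *(R1)*.

The bounds of Feldman *et al.* [2011] for shallow monotone formulas, and of Foroughmand-Araabi and Goliaei [2026] for monotone DNF formulas, are unconditional and use exactly uniform examples. They concern statistical queries only, and so do not meet Requirement *(R2)*. Dachman-Soled *et al.* [2009] obtain cryptographic hardness under the uniform distribution, but for monotone circuits deeper than those that describe direct effects.

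Several of our tools are borrowed. Vardi [2026] also lets a key select one entry from each of several lists. Replacing a uniform array by a noisy low-rank one, and then applying the Leftover Hash Lemma, follows Goldwasser *et al.* [2010]; see [Gupte *et al.*, 2022] for sparse secrets. Planting a short linear dependency appears in [Applebaum *et al.*, 2010]. What we add is the exact forbidden conjunction of Lemma 1, and its use at two levels in Lemma 2, where the keys of the unselected groups allow the levels to be removed one at a time.

Our argument does not extend to exactly uniform sensing. There, a fluent that matters to a monotone effect is correlated with that effect, so the selected fluents cannot hide among irrelevant ones.

## References

[Applebaum *et al.*, 2010] Benny Applebaum, Boaz Barak, and Avi Wigderson. Public-Key Cryptography from Different Assumptions. In *STOC*, 2010.

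[Dachman-Soled *et al.*, 2009] Dana Dachman-Soled, Homin Lee, Tal Malkin, Rocco Servedio, Andrew Wan, and Hoeteck Wee. Optimal Cryptographic Hardness of Learning Monotone Functions. *Theory of Computing*, 5:257–282, 2009.

[Daniely and Shalev-Shwartz, 2016] Amit Daniely and Shai Shalev-Shwartz. Complexity Theoretic Limitations on Learning DNF's. In *COLT*, 2016.

[Daniely and Vardi, 2021] Amit Daniely and Gal Vardi. From Local Pseudorandom Generators to Hardness of Learning. In *COLT*, 2021.

[Diakonikolas *et al.*, 2022] Ilias Diakonikolas, Daniel Kane, Pasin Manurangsi, and Lisheng Ren. Cryptographic Hardness of Learning Halfspaces with Massart Noise. In *NeurIPS*, 2022.

[Feldman, 2012] Vitaly Feldman. Learning DNF Expressions from Fourier Spectrum. In *COLT*, 2012.

[Feldman *et al.*, 2011] Vitaly Feldman, Homin Lee, and Rocco Servedio. Lower Bounds and Hardness Amplification for Learning Shallow Monotone Formulas. In *COLT*, pages 273–292, 2011.

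[Foroughmand-Araabi and Goliaei, 2026] Mohammad-Hadi Foroughmand-Araabi and Sama Goliaei. Non-Evolvability of Monotone DNF under the Uniform Distribution. arXiv:2611.39749, 2026.

[Goldwasser *et al.*, 2010] Shafi Goldwasser, Yael Kalai, Chris Peikert, and Vinod Vaikuntanathan. Robustness of the Learning with Errors Assumption. In *ICS*, 2010.

[Gupte *et al.*, 2022] Aparna Gupte, Neekon Vafa, and Vinod Vaikuntanathan. Continuous LWE is as Hard as LWE & Applications to Learning Gaussian Mixtures. In *FOCS*, 2022.

[Håstad *et al.*, 1999] Johan Håstad, Russell Impagliazzo, Leonid Levin, and Michael Luby. A Pseudorandom Generator from any One-Way Function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.

[Kalai *et al.*, 2009] Adam Kalai, Alex Samorodnitsky, and Shang-Hua Teng. Learning and Smoothed Analysis. In *FOCS*, 2009.

[Kearns *et al.*, 1994] Michael Kearns, Ming Li, and Leslie Valiant. Learning Boolean Formulas. *Journal of the ACM*, 41(6):1298–1328, 1994.

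[Kushilevitz and Mansour, 1993] Eyal Kushilevitz and Yishay Mansour. Learning Decision Trees Using the Fourier Spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

[Michael, 2011] Loizos Michael. Causal Learnability. In *IJCAI*, 2011.

[Regev, 2009] Oded Regev. On Lattices, Learning with Errors, Random Linear Codes, and Cryptography. *Journal of the ACM*, 56(6), 2009.

[Schapire, 1994] Robert Schapire. Learning Probabilistic Read-Once Formulas on Product Distributions. *Machine Learning*, 14(1):47–81, 1994.

[Vardi, 2026] Gal Vardi. Hardness of Learning Juntas and Decision Trees from Subexponential LWE. arXiv:2611.41514, 2026.

[Verbeurgt, 1990] Karsten Verbeurgt. Learning DNF under the Uniform Distribution in Quasi-Polynomial Time. In *COLT*, 1990.
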